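# ZERO-ONE MATRICES FOR BASIS PURSUIT AT THE COUNTING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For all $2\le k\le n/2$ we construct, in deterministic polynomial time, a zero-one matrix with $n$ columns and $O(k\log n/\log k)$ rows. With probability at least $1-1/n$ over a uniformly random support of size $k$, basis pursuit recovers every real signal on that support from noiseless measurements. The theorem of Saber Tehrani, Dimakis and Caire uses $\Theta(k\log(n/k))$ rows in the same setting. The new bound is $O(k)$ when $k\ge n^{\theta}$ for a fixed $\theta>0$, and it has the optimal order among zero-one matrices. We also determine the cost of stability in this model. For an $\ell_1$ approximation factor $q$ above an absolute constant, the optimal number of zero-one rows has order $k+k\log(n/k)/\log\min\{k,q\}$, and explicit matrices attain it under basis pursuit. The proof uses graphs of large girth to turn integer measurements into zero-one measurements.

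## 1. INTRODUCTION

Let $\mathbf A$ be an $m\times n$ matrix with $m<n$, and suppose that we observe $\mathbf A\mathbf x$ for a vector $\mathbf x\in\mathbb R^n$ with at most $k$ non-zero entries. Basis pursuit estimates $\mathbf x$ by the linear program

$$\text{minimize }\ \|\hat{\mathbf x}\|_1\quad\text{subject to }\ \mathbf A\hat{\mathbf x}=\mathbf A\mathbf x .$$

Random matrices with $O(k\log(n/k))$ rows make this estimate exact for all such vectors [1, 2]. Explicit matrices are harder to find. Explicit restricted isometries passed the sparsity $\sqrt m$ in [3] and have recently reached $m^{2/3-o(1)}$ [4]. Explicit expanders give $k^{1+\beta}\operatorname{polylog}n$ rows for any fixed $\beta>0$ [5, 6].

More is known when the matrix is fixed and the support is random. Coherence arguments give $k\log n$ rows at best, for random supports and signs [7, 8]. For $k$ proportional to $n$, parity-check matrices of large girth succeed [9, 10], and a fixed half of the Fourier rows attains the Gaussian threshold [11]. The closest earlier result is the main theorem of Saber Tehrani, Dimakis and Caire [12]. It states that deterministic zero-one matrices with $\Theta(k\log(n/k))$ rows succeed under basis pursuit with probability $1-1/n$ over a uniform support. Stable recovery, in the form of a nullspace constant $C>1$, is left open there.

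The order $k\log(n/k)$ is called optimal in [12] on the strength of lower bounds such as [13]. Those bounds concern recovery with a constant approximation factor. For a large factor $q$, Price and Woodruff [14] proved a lower bound of order $k\log(n/k)/\log q$ in the $\ell_2/\ell_2$ model, and matched it up to a factor $\log^*k$ with a randomized scheme. For exact recovery with zero-one matrices, counting gives only the order $k\log n/\log k$. This scale is familiar from coin weighing [15–17], where signals take integer values and the decoder is unrestricted.

We show that basis pursuit reaches the counting bound for real signals of arbitrary signs on a random support. We know of no earlier result in this model, with random or deterministic zero-one matrices, that uses $o(k\log(n/k))$ rows. Our guarantees assume noiseless measurements, and the constants are large. We make no claim of recovery on all supports or of the restricted isometry property.

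Our proof is independent of [12] and uses girth differently. A zero-one matrix with at least two ones per column and no four-cycles has $n\le\binom m2$, so its girth cannot certify recovery when $m=o(\sqrt n)$. Here only an auxiliary graph needs large girth.

### 1.1. Our contribution

A matrix is *explicit* if a deterministic algorithm outputs it in time polynomial in $n$. In the next three theorems, $2\le k\le n/2$ and $S$ is a uniformly random set of $k$ coordinates.

**Theorem 1** *There is an explicit zero-one matrix with $n$ columns and $O(k\log n/\log k)$ rows such that, with probability at least $1-1/n$, every real vector supported on $S$ is the unique solution of its basis pursuit program.*

This saves a factor of order $\min\{\log k,\log(n/k)\}$ over [12], with the same class of matrices, decoder and success probability. It is a special case of a stable recovery theorem. Put

$$m^*(n,k,q)=k+\frac{k\log(n/k)}{\log\min\{k,q\}} .$$

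**Theorem 2** *For every integer $q\ge288$ there is an explicit zero-one matrix with $O(m^*(n,k,q))$ rows such that, with probability at least $1-1/n$, all $\mathbf x\in\mathbb R^n$ and all corresponding basis pursuit solutions $\hat{\mathbf x}$ satisfy*

$$\|\hat{\mathbf x}-\mathbf x\|_1\le(4q+2)\,\|\mathbf x_{\bar S}\|_1. \tag{1}$$

*For every fixed $0<\alpha\le1/10$ there is a constant $C_\alpha$ such that, if $k\ge(\log n)^{C_\alpha}$, the failure probability can be made at most $\exp(-k^{1-\alpha})$ with $O_\alpha(m^*(n,k,q))$ rows.*

No decoder can improve the order of either row count.

**Theorem 3** *Fix a real $m\times n$ matrix $\mathbf A$ and a map $\mathcal D:\mathbb R^m\to\mathbb R^n$.*

*(a) If $\mathbf A$ is zero-one and, with probability at least $1/2$, $\mathcal D(\mathbf A\mathbf x)=\mathbf x$ for all $\mathbf x$ supported on $S$, then $m=\Omega(k\log n/\log k)$.*

*(b) If $q\ge2$ and, with probability at least $1/2$, $\|\mathcal D(\mathbf A\mathbf x)-\mathbf x\|_1\le q\|\mathbf x_{\bar S}\|_1$ for all $\mathbf x$, then $m=\Omega(k+k\log(n/k)/\log q)$. If $\mathbf A$ is also zero-one, then $m=\Omega(m^*(n,k,q))$.*

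*(c) Basis pursuit fails on some vector supported on $S$ with probability at least $9^{-m}-(4t/n)^{t/2}$, where $t=\lfloor k/2\rfloor$.*

For example, let $k=n^\theta$ with $0<\theta<1$ fixed. Then $O(k)$ explicit zero-one rows give failure probability $\exp(-k^{1-\alpha})$, while basis pursuit with any $O(k)$ real rows fails with probability at least $\exp(-O(k))$.

The construction has three parts.

- An integer matrix measures quadratic moments of the signal at several scales. Polynomials that peak on the support are classical certificates [18, 19]. Passing unresolved entries to successively cheaper stages is an idea from combinatorial sparse recovery [20]. Here one nullspace inequality covers all the stages.
- A conversion theorem replaces the integer matrix by a zero-one matrix. Writing entries in binary would lose the logarithm that we want to save. Theorem 5 loses only a constant factor.
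- For small $k$, an outer code reduces $n$ to a power of $k$. It is built by conditional expectations, as in Porat and Rothschild [21].

## 2. BACKGROUND AND PRELIMINARIES

We first recall the nullspace condition and two results on expanders, and then prove the conversion theorem. Logarithms are binary, $[n]=\{0,\dots,n-1\}$, and $\mathcal N(\mathbf A)$ is the real nullspace of $\mathbf A$. We write $\bar S$ for the complement of $S$, $\mathbf 1_S$ for its indicator, and $\mathbf v_S$ for the restriction of $\mathbf v$ to $S$.

### 2.1. Compressed sensing preliminaries

**Definition 1** *For $\gamma>0$, a set $S$ is $\gamma$-good for $\mathbf A$ if $(1+\gamma)\|\mathbf v_S\|_1\le\|\mathbf v_{\bar S}\|_1$ for all $\mathbf v\in\mathcal N(\mathbf A)$.*

This is the nullspace property with constant $C=1+\gamma$. It survives shrinking $S$, $\gamma$ or the nullspace, and deleting columns outside $S$. The following consequence is standard.

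**Lemma 1** *If $S$ is $(1/q)$-good for $\mathbf A$, then (1) holds for all $\mathbf x$.*

*Proof:* Put $\mathbf v=\hat{\mathbf x}-\mathbf x$ and $G=\|\mathbf v_{\bar S}\|_1-\|\mathbf v_S\|_1$. Since
$$\|\mathbf x\|_1\ge\|\hat{\mathbf x}\|_1\ge\|\mathbf x_S\|_1-\|\mathbf x_{\bar S}\|_1+G,$$
we have $G\le2\|\mathbf x_{\bar S}\|_1$. Goodness gives $\|\mathbf v_S\|_1\le qG$, so $\|\mathbf v\|_1=G+2\|\mathbf v_S\|_1\le(2q+1)G$. ∎

The next lemma lets us work with powers of two.

**Lemma 2** *Let $n'\in[n,2n)$ and $k'\in[8k,16k)$ be powers of two with $k'<n'$. Let $S'\subseteq[n']$ either be a uniform $k'$-set or contain each index independently with probability $k'/n'$. Suppose that $S'$ is $\gamma$-good for $\mathbf A'$ except with probability $\delta$. Then a uniform $k$-subset of $[n]$ is $\gamma$-good for the first $n$ columns of $\mathbf A'$ except with probability at most $2\delta$.*

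*Proof:* The size of $S'\cap[n]$ has mean at least $4k$ and variance at most its mean. By Chebyshev's inequality it is at least $k$ with probability at least $1/2$. Conditioned on this event, a uniform $k$-subset of $S'\cap[n]$ is a uniform $k$-subset of $[n]$. It is good whenever $S'$ is. ∎

### 2.2. Expander preliminaries

A bipartite graph of left degree $\Delta$ is a $(K,\varepsilon)$-expander if every set $T$ of at most $K$ left nodes has at least $(1-\varepsilon)\Delta|T|$ neighbors. Its adjacency matrix has one column per left node.

**Theorem 4** *(i) (Guruswami, Umans and Vadhan [5].) Fix $\beta>0$. For $2\le K\le N$ and $0<\varepsilon<1$, one can construct deterministically, in time polynomial in $N$ and $1/\varepsilon$, a $(K,\varepsilon)$-expander with $N$ left nodes, left degree $\Delta=O_\beta((\log N\log K/\varepsilon)^{1+1/\beta})$ and at most $\Delta^2K^{1+\beta}$ right nodes.*

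*(ii) (Berinde et al. [6].) If $\mathbf M$ is the adjacency matrix of a $(2K,\varepsilon)$-expander with $\varepsilon<1/6$, then $\|\mathbf u_T\|_1\le\frac{2\varepsilon}{1-2\varepsilon}\|\mathbf u\|_1$ for all $\mathbf u\in\mathcal N(\mathbf M)$ and $|T|\le K$.*

We use these results in a vector-valued form.

**Lemma 3** *Fix $0<\beta\le1$. For $N\ge2$, $K\ge1$ and $0<\varepsilon<1$, one can construct in time polynomial in $N$ and $1/\varepsilon$ a zero-one matrix $\mathbf M$ with $N$ columns, at most $\Delta=O_\beta((\log^2N/\varepsilon)^{1+1/\beta})$ ones per column, and at most $4\Delta^2K^{1+\beta}$ rows, with the following property. If Euclidean vectors $\mathbf u_j$ satisfy $\sum_jM_{rj}\mathbf u_j=0$ for every row $r$, then*

$$\sum_{j\in T}\|\mathbf u_j\|_2\le\varepsilon\sum_{j}\|\mathbf u_j\|_2\qquad\text{whenever }|T|\le K .$$

*Proof:* If $2K>N$, take the identity. Otherwise take the $(2K,\varepsilon/8)$-expander of Theorem 4(i). Apply Theorem 4(ii) to the scalars $\langle\mathbf u_j,\mathbf g\rangle$ and average over a standard Gaussian vector $\mathbf g$. ∎

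### 2.3. Connecting integer and zero-one matrices

**Theorem 5** *Let $H\ge2$ be an integer, and let $\mathbf B$ be an integer $m\times n$ matrix whose columns have $\ell_1$ norm at most $H$. One can construct deterministically, in time polynomial in $m,n,H$, a zero-one matrix $\mathbf A$ with $16m+2^{13}H^9$ rows such that $\mathcal N(\mathbf A)\subseteq\mathcal N(\mathbf B)$.*

The idea is to spread each column over many rows by subtracting parity checks of a code of large girth. We build the code by a simple form of progressive edge growth [22]. Inequality (2) below is the usual tree bound for such codes; compare [23, 24].

*Proof:* Put $p=\lceil\log H\rceil$ and $N=4m+2^{11}H^9$. Start with $N$ variable nodes and $N/2$ check nodes. Give each variable node three edges, one at a time. Each new edge goes to a check node of current degree less than $12$ and at distance more than $4p$ from the variable node.

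Such a check node always exists. Fewer than $N/4$ check nodes have degree $12$, and the number within distance $4p$ is at most
$$3\sum_{i=0}^{2p-1}22^i<2^{9p}<N/4 .$$
The final graph has no cycle of length at most $4p$. Let $\mathbf P$ be its $(N/2)\times N$ adjacency matrix.

Let $\mathbf u\in\mathcal N(\mathbf P)$. Fix a variable node, and let $V_t$ be the set of variable nodes at distance $2t$ from it. Its neighborhood of radius $2p$ is a tree. For $t<p$, each $j\in V_t$ has at least two child checks. Each of them bounds $|u_j|$ by the $\ell_1$ mass of $\mathbf u$ on that check's children, and these sets of children are disjoint. Thus $\|\mathbf u_{V_{t+1}}\|_1\ge2\|\mathbf u_{V_t}\|_1$. As the root was arbitrary,

$$\|\mathbf u\|_\infty\le\|\mathbf u\|_1/H\qquad\text{for all }\mathbf u\in\mathcal N(\mathbf P). \tag{2}$$

Choose a basis among the columns of $\mathbf P$, and a set $I$ of $m$ column indices outside this basis. If a vector $\mathbf P^T\boldsymbol\theta$ is supported on $I$, then $\boldsymbol\theta$ is orthogonal to the basis, so $\mathbf P^T\boldsymbol\theta=0$. Let $\tilde{\mathbf B}$ be the $N\times n$ matrix with the rows of $\mathbf B$ in the positions $I$ and zeros elsewhere.

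For each column $\mathbf b$ of $\tilde{\mathbf B}$, linear programming duality and (2) give

$$\min_{\boldsymbol\theta}\|\mathbf b-\mathbf P^T\boldsymbol\theta\|_\infty=\max\{\langle\mathbf b,\mathbf u\rangle:\ \mathbf P\mathbf u=0,\ \|\mathbf u\|_1\le1\}\le1 .$$

Compute a minimizer and round its entries to the nearest integers. Since $\mathbf P$ has three ones per column, each entry of $\mathbf P^T\boldsymbol\theta$ changes by at most $3/2$. Collect the rounded vectors as the columns of $\boldsymbol\Theta$. Then
$$\mathbf Z=\tilde{\mathbf B}-\mathbf P^T\boldsymbol\Theta$$
is an integer matrix with entries in $[-2,2]$.

If $\mathbf Z\mathbf v=0$, then $\tilde{\mathbf B}\mathbf v=\mathbf P^T\boldsymbol\Theta\mathbf v$. This vector is supported on $I$, so it vanishes, and $\mathbf B\mathbf v=0$. Finally, write $\mathbf Z=\mathbf Z_1+\mathbf Z_2-\mathbf Z_3-\mathbf Z_4$ with zero-one matrices $\mathbf Z_i$, and stack these four matrices to form $\mathbf A$. ∎

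## 3. ACHIEVABILITY

We first treat sparsities above a power of $\log n$, and then reduce the remaining case to this one.

### 3.1. Large sparsity

**Proposition 1** *Fix $0<\alpha\le1/10$. There is $C_\alpha\ge2$ with the following property. For $2\le k\le n/2$ with $k\ge(\log n)^{C_\alpha}$, and every integer $q\ge144$, there is an explicit zero-one matrix with $O_\alpha(m^*(n,k,q))$ rows for which a uniform $k$-set is $(1/q)$-good except with probability at most $\exp(-k^{1-\alpha})$.*

The proof occupies this subsection. Put $\xi=\alpha^2/10^4$. By the choice of $C_\alpha$, we may assume that $\log n\le k^\xi$ and that $k$ exceeds any given constant depending on $\alpha$. If $n<16k$, the identity matrix suffices.

Otherwise we pass to the parameters of Lemma 2 and rename them $n,k$. Thus $k<n$ are powers of two, $\log n\le2k^\xi$, and $S$ contains each index independently with probability $k/n$. It is enough to obtain failure probability $\exp(-k^{1-2\alpha/3}/2)$ in this model.

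**Labels.** Let $J$ be the largest integer with $16^J\le\min\{q/9,k^\xi\}$. Then $J\ge1$ and $J=\Omega_\alpha(\log\min\{k,q\})$. Put

$$w=n/k,\qquad b=\max\{10^4,\lceil(\log w)/J\rceil\},\qquad d=8b .$$

Then $dk=O_\alpha(m^*(n,k,q))$ and $d=O(k^\xi)$. A Hamming ball of radius $d/4$ in $\{0,1\}^d$ has at most $2^{0.82d}$ points. Greedy selection therefore gives, in time $2^{O(b)}=n^{O(1)}$, a code $\mathbf g:\{0,1\}^b\to\{0,1\}^d$ of minimum distance at least $d/4$.

For $j\in[n]$, write $j\bmod w$ with $\log w$ bits, most significant first. Append zeros up to length $bJ$, and cut the string into $b$-bit digits $j_1,\dots,j_J$. Define

$$\phi(j)=\frac1{\sqrt d}\sum_{u=1}^J4^{1-u}\mathbf g(j_u),\qquad\rho(i,j)=\tfrac12\|\phi(i)-\phi(j)\|_2^2 .$$

Both $\|\phi(j)\|_2$ and $\|\phi(i)-\phi(j)\|_2$ are at most $4/3$, so $0\le\rho\le1$. If the digits of $i$ and $j$ first differ at position $u$, then $\|\phi(i)-\phi(j)\|_2\ge4^{1-u}(\frac12-\frac13)$, and hence

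$$\rho(i,j)\ge16^{1-u}/72. \tag{3}$$

Put $\Phi(j)=(1,\phi(j),\|\phi(j)\|_2^2)$ and $\Psi(i)=(1-\frac12\|\phi(i)\|_2^2,\ \phi(i),\ -\frac12)$. These vectors in $\mathbb R^{d+2}$ satisfy

$$\langle\Psi(i),\Phi(j)\rangle=1-\rho(i,j),\qquad\|\Phi(j)\|_2\le3,\qquad\|\Psi(i)\|_2\le2. \tag{4}$$

The *moment* of a vector $\mathbf v$ on a set $c\subseteq[n]$ is $\mu(c)=\sum_{j\in c}v_j\Phi(j)$.

**Scales.** Let $s_0$ be a sufficiently large absolute constant that is a power of two. Put $s_\ell=s_0^{3^\ell}$ for $0\le\ell\le L$, where $L$ is the largest index for which this number is at most $k^{\alpha/3}$. Thus $s_L>k^{\alpha/9}$. Put $s_{L+1}=k$.

For $0\le\ell\le L+1$, the *$\ell$-blocks* are the dyadic subintervals of $[n]$ of length $ws_\ell$. The only $(L+1)$-block is $[n]$. For $\ell\le L$, the *$\ell$-cells* are the dyadic intervals of length $\max\{1,w/s_\ell^5\}$. The $(L+1)$-cells are the singletons.

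For $\ell\ge1$, let $K_\ell=s_\ell/s_{\ell-1}$, the number of $(\ell-1)$-blocks in an $\ell$-block. Set

$$\rho_\ell=s_\ell^{-1/500}/72,\qquad\varepsilon_\ell=s_\ell^{-1/200}\qquad(1\le\ell\le L),$$
$$\rho_{L+1}=16^{1-J}/72,\qquad\varepsilon_{L+1}=\rho_{L+1}/50 .$$

Since $s_0$ is large,

$$\sum_{\ell=1}^{L+1}\varepsilon_\ell\le\sum_{\ell=1}^{L+1}\frac{\varepsilon_\ell}{\rho_\ell}\le\frac1{25}. \tag{5}$$

If $i$ and $j$ lie in the same $0$-cell but in different $\ell$-cells, then

$$\rho(i,j)\ge\rho_\ell. \tag{6}$$

For $\ell=L+1$ this follows from (3) and $u\le J$. For $\ell\le L$, the residues of $i$ and $j$ differ within their first $5\log s_\ell$ bits. Hence $(u-1)b<5\log s_\ell$ and $16^{1-u}\ge s_\ell^{-20/b}\ge s_\ell^{-1/500}$, so (3) applies again.

**The matrix.** For $1\le\ell\le L+1$, let $\mathbf M_\ell$ be the matrix of Lemma 3 with parameters $K_\ell,\varepsilon_\ell$ and one column for each $\ell$-cell of an $\ell$-block. Use $\beta=1/4$ for $\ell\le L$ and $\beta=\alpha/20$ for $\ell=L+1$. Let $\mathbf B$ be the matrix of the following linear equations in $\mathbf v$:

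1. $\mu(c)=0$ for every $0$-cell $c$.
2. $\sum_c(\mathbf M_\ell)_{rc}\,\mu(c)=0$ for every $\ell\ge1$, every $\ell$-block and every row $r$ of $\mathbf M_\ell$. The sum runs over the $\ell$-cells of that block.

Each vector equation contributes $d+2$ rows. There are at most $s_0^5k$ equations of the first kind.

For $1\le\ell\le L$, we have $K_\ell=s_\ell^{2/3}$, and $\mathbf M_\ell$ has at most $s_\ell^6$ columns. Its number of rows is therefore
$$O\big(s_\ell^{5/6}(s_\ell^{1/200}\log^2s_\ell)^{10}\big)\le s_\ell^{0.9}.$$
There are $k/s_\ell$ blocks at level $\ell$, so these levels together contribute at most $k$ equations.

At the last level, the degree bound in Lemma 3 is $O_\alpha(k^{3\xi(1+20/\alpha)})\le k^{\alpha/100}$. The number of rows of $\mathbf M_{L+1}$ is thus at most
$$4k^{\alpha/50}k^{(1-\alpha/9)(1+\alpha/20)}\le k .$$
In total, $\mathbf B$ has $O(dk)$ rows.

Multiply the three parts of $\Phi$ by $1$, $4^{J-1}\sqrt d$ and $16^{J-1}d$, respectively. This only rescales the rows of $\mathbf B$, and it makes each $\Phi(j)$ an integer vector of $\ell_1$ norm at most $16^Jd$. The rescaled matrix has integer columns of $\ell_1$ norm at most

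$$16^Jd\Big(1+\sum_{\ell=1}^Ls_\ell^{0.9}+k^{\alpha/100}\Big)=O(k^{2\xi+\alpha/3})\le\lfloor k^{1/9}\rfloor .$$

Theorem 5 gives an explicit zero-one matrix $\mathbf A$ with $O(dk)$ rows and $\mathcal N(\mathbf A)\subseteq\mathcal N(\mathbf B)$. It remains to show that $S$ is usually good for $\mathbf B$. For this we return to the unscaled $\Phi$.

**Clean blocks.** Put $U_{-1}=S$, and proceed through $\ell=0,\dots,L+1$. Call an $\ell$-block *clean* if none of its $\ell$-cells contains two points of $S$ and, when $\ell\ge1$, the block contains at most $K_\ell$ points of $U_{\ell-1}$. Let $U_\ell$ consist of the points of $U_{\ell-1}$ whose $\ell$-block is not clean.

**Lemma 4** *If the $(L+1)$-block is clean, then $S$ is $(1/q)$-good for $\mathbf B$.*

*Proof:* Since $U_{L+1}$ is empty, each $i\in S$ lies in $U_{\ell-1}\setminus U_\ell$ for exactly one $\ell$. Call this the level of $i$, and let $c(i)$ be the cell of that level containing $i$. Then $c(i)\cap S=\{i\}$. Dyadic intervals are nested or disjoint, so the cells $c(i)$ are pairwise disjoint.

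Define weights by $\omega_j=\rho(i,j)$ for $j\in c(i)$, and $\omega_j=1$ for $j$ outside all the $c(i)$. Then $\omega_j=0$ on $S$, and $\omega_j\ge\rho_{L+1}$ off $S$ by (6). Fix $\mathbf v\in\mathcal N(\mathbf B)$ and put

$$E=\sum_j\omega_j|v_j|,\qquad R=\sum_{i\in S}\|\mu(c(i))\|_2 .$$

By (4),
$$\langle\Psi(i),\mu(c(i))\rangle=v_i+\sum_{j\in c(i)\setminus\{i\}}(1-\omega_j)v_j .$$
Solving for $v_i$, taking absolute values and summing over $S$ gives

$$\|\mathbf v_S\|_1\le\|\mathbf v_{\bar S}\|_1-E+2R. \tag{7}$$

To control $R$, we claim that for every $\ell\ge1$,

$$W_\ell:=\sum_{\ell\text{-cells }c}\|\mu(c)\|_2\le R+6E/\rho_\ell. \tag{8}$$

First consider an $\ell$-cell that is not strictly contained in any $c(i)$. It is a disjoint union of some of the $c(i)$ and of points of weight one. Its contribution to $W_\ell$ is at most the sum of the corresponding terms $\|\mu(c(i))\|_2$ and $3|v_j|$.

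Next consider a cell $c(i)$ that strictly contains $\ell$-cells, and let $c^*$ be the one containing $i$. Since $\mu(c^*)=\mu(c(i))-\mu(c(i)\setminus c^*)$, the $\ell$-cells in $c(i)$ together contribute at most
$$\|\mu(c(i))\|_2+6\sum_{j\in c(i)\setminus c^*}|v_j| .$$
Every $j$ in this sum has $\omega_j\ge\rho_\ell$ by (6). No $i$ or $j$ is counted twice over the two cases, so (8) follows.

Points of level $0$ contribute nothing to $R$, by the equations of the first kind. For $\ell\ge1$, every $\ell$-block contains at most $K_\ell$ points of level $\ell$. Applying Lemma 3 in each block shows that the points of level $\ell$ contribute at most $\varepsilon_\ell W_\ell$ to $R$. By (5) and (8),
$$R\le(R+6E)/25,\qquad\text{so}\qquad R\le E/4 .$$
Now (7) gives
$$\|\mathbf v_S\|_1\le\|\mathbf v_{\bar S}\|_1-E/2\le(1-\rho_{L+1}/2)\|\mathbf v_{\bar S}\|_1 .$$
Since $\rho_{L+1}/2=16^{-J}/9\ge1/q$, the lemma follows. ∎

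**Lemma 5** *The $(L+1)$-block is clean except with probability at most $\exp(-k^{1-2\alpha/3}/2)$.*

*Proof:* We show by induction that, for $\ell\le L$, an $\ell$-block fails to be clean with probability at most $s_\ell^{-4}$.

If the $\ell$-cells are singletons, none contains two points of $S$. Otherwise the block has $s_\ell^6$ cells, and each contains two points with probability at most $s_\ell^{-10}/2$. The first condition for cleanliness thus fails with probability at most $s_\ell^{-4}/2$. This settles $\ell=0$.

Let $1\le\ell\le L+1$ and $s=s_{\ell-1}$. In a given $(\ell-1)$-block, let $X$ and $Y$ count the points of $S$ and of $U_{\ell-1}$, respectively. Then $Y\le X$, and $Y=0$ if the block is clean. The variable $X$ is binomial with mean $s$, so
$$\mathbb E\,e^{2X/s}\le\exp\big(s(e^{2/s}-1)\big)\le9 .$$
The induction hypothesis and the Cauchy–Schwarz inequality give $\mathbb E\,e^{Y/s}\le1+3/s^2$.

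Each $Y$ depends only on the part of $S$ in its own block, so these variables are independent. An $\ell$-block therefore contains more than $K_\ell$ points of $U_{\ell-1}$ with probability at most

$$\exp(3K_\ell/s^2-K_\ell/s)\le\exp\big(-K_\ell/(2s)\big).$$

For $\ell\le L$, the right side is $e^{-s/2}\le s^{-12}/2=s_\ell^{-4}/2$, which completes the induction. For $\ell=L+1$, the cells are singletons and the right side is $\exp(-k/(2s_L^2))\le\exp(-k^{1-2\alpha/3}/2)$. ∎

Lemmas 4 and 5 complete the proof of Proposition 1.

### 3.2. Small sparsity

**Proposition 2** *Let $n$ and $k\ge2$ be powers of two with $Q:=k^{2560}\le n$, and let $0<\gamma\le1$. Let $\mathbf A_0$ be a zero-one $m_0\times Q$ matrix for which a uniform $k$-set is $\gamma$-good except with probability at most $Q^{-8}$. From $\mathbf A_0$ one can construct, in deterministic time polynomial in $n$ and $m_0$, a zero-one matrix with $n$ columns and $O(m_0\log n/\log k)$ rows for which a uniform $k$-set is $(\gamma/2)$-good except with probability at most $6/n^2$.*

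*Proof:* Put $\lambda=\sqrt Q$, $r=\lfloor\log n/\log Q\rfloor$, $\tau=16r$ and $D=32\tau$. Since $Q^r\le n\le Q^{2r}$,

$$n^4\le\lambda^\tau=Q^{8r}\le n^8,\qquad(2ek^2)^D\le k^{5D}=Q^r\le n. \tag{9}$$

Identify $[Q]$ with $\mathbb F_Q$. Identify $[n]$ with $\mathcal X=\mathbb F_Q^r\times\mathcal Y$, where $\mathcal Y$ is an additive subgroup of $\mathbb F_Q$ of size $n/Q^r$.

We choose linear forms $h_1,\dots,h_D$ on $\mathbb F_Q^{r+1}$ one at a time. Let $z(y)$ count the chosen forms that vanish at $y$. At each step, choose the form that minimizes $\sum_{y\in\mathcal X\setminus\{0\}}\lambda^{z(y)}$. There are at most $n^2$ candidates. A uniformly random form multiplies this sum by $1+(\lambda-1)/Q\le e^{1/\lambda}$ in expectation. At the end, therefore,

$$\sum_{y\in\mathcal X\setminus\{0\}}\lambda^{z(y)}\le(n-1)\zeta,\qquad\text{where }\zeta=e^{D/\lambda}. \tag{10}$$

Note that $\zeta^k\le e^D\le n$. For every set $T$ of indices, (10) implies

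$$\#\{y\in\mathcal X\setminus\{0\}:\ h_t(y)=0\text{ for all }t\in T\}\le n\zeta\lambda^{-|T|}. \tag{11}$$

The matrix $\mathbf A$ has $D$ groups of $m_0$ rows. In group $t$, column $y$ is column $h_t(y)$ of $\mathbf A_0$.

Draw $y_1,\dots,y_k$ independently and uniformly from $\mathcal X$, and let $S$ be the set of these points. We bound the probabilities of three events.

*Event 1: some $y\in\mathcal X$ has $\sum_{i:\,y_i\ne y}z(y_i-y)\ge\tau$.* For fixed $y$, the differences $y_i-y$ are independent and uniform on $\mathcal X$. By (10), the expectation of $\lambda$ raised to this sum is at most $\zeta^k$. Markov's inequality and a union bound give probability at most $n\zeta^k\lambda^{-\tau}\le n^{-2}$.

*Event 2: the $y_i$ are distinct, Event 1 does not occur, and at least $D/4$ of the forms are not injective on $S$.* For each such form $h_t$, record a pair $i<j$ with $h_t(y_i)=h_t(y_j)$. Let $T_j$ be the set of $t$ whose recorded pair has larger index $j$. Then $\sum_j|T_j|\ge8\tau$. Also $|T_j|<\tau$, by the failure of Event 1 at $y=y_j$.

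There are at most $k^{2D}$ records. Fix one with these two properties. Given $y_1,\dots,y_{j-1}$, it prescribes $h_t(y_j)$ for all $t\in T_j$. This confines $y_j$ to at most one coset of the common kernel of these forms in $\mathcal X$. By (11) and (9), the conditional probability is at most
$$1/n+\zeta\lambda^{-|T_j|}\le2\zeta\lambda^{-|T_j|/8}.$$
Multiply over the at most $\min\{k,D\}$ non-empty sets $T_j$, and sum over records. Event 2 has probability at most $k^{2D}2^De^D\lambda^{-\tau}\le n^{-3}$.

*Event 3: for at least $D/4$ indices $t$, the set $h_t(S)$ is not $\gamma$-good for $\mathbf A_0$.* By (11) and (9), any $D/4$ of the forms have no common zero in $\mathcal X\setminus\{0\}$. They therefore include $r$ forms that are linearly independent on $\mathbb F_Q^r\times\{0\}$.

For any fixed $r$ such forms, the $rk$ values $h_t(y_i)$ are independent and uniform, as one sees by conditioning on the last coordinates of the $y_i$. A set of $k$ independent uniform points can be extended at random to a uniform $k$-set, so it fails to be good with probability at most $Q^{-8}$. Event 3 thus has probability at most $2^DQ^{-8r}\le n^{-3}$.

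The $y_i$ are distinct with probability at least $1/2$, and $S$ is then a uniform $k$-set. Conditioned on distinctness, none of the three events occurs except with probability at most $6/n^2$. In that case there are at least $D/2=16\tau$ indices $t$ for which $h_t$ is injective on $S$ and $h_t(S)$ is $\gamma$-good.

Fix such a $t$ and a vector $\mathbf v\in\mathcal N(\mathbf A)$. Put $F_t=\{y\notin S:\ h_t(y)\in h_t(S)\}$. The vector of sums of $\mathbf v$ over the fibers of $h_t$ lies in $\mathcal N(\mathbf A_0)$. Its $\ell_1$ mass on $h_t(S)$ is at least $\|\mathbf v_S\|_1-\|\mathbf v_{F_t}\|_1$, and its mass elsewhere is at most $\|\mathbf v_{\bar S}\|_1-\|\mathbf v_{F_t}\|_1$. Hence

$$(1+\gamma)\|\mathbf v_S\|_1\le\|\mathbf v_{\bar S}\|_1+\gamma\|\mathbf v_{F_t}\|_1 .$$

Since Event 1 does not occur, each $y\notin S$ lies in fewer than $\tau$ of the sets $F_t$. Averaging over the indices $t$ above gives
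$$(1+\gamma)\|\mathbf v_S\|_1\le(1+\gamma/16)\|\mathbf v_{\bar S}\|_1 .$$
As $(1+\gamma/2)(1+\gamma/16)\le1+\gamma$, the set $S$ is $(\gamma/2)$-good. ∎

### 3.3. Completing the construction

**Proof of Theorem 2:** By Lemma 1 it suffices to make $S$ a $(1/q)$-good set. The second assertion is then Proposition 1.

For the first assertion, take $\alpha=1/10$ and $C=C_{1/10}$. If $k\ge(\log n)^C$, Proposition 1 applies and $\exp(-k^{0.9})\le1/n$.

Suppose that $k<(\log n)^C$. Take $n',k'$ as in Lemma 2, and put $Q=(k')^{2560}$. For $n$ below an absolute constant we use the identity matrix, so we may assume $Q\le n$.

If $k'$ exceeds a suitable absolute constant, then $k'\ge(\log Q)^C$ and $\exp(-(k')^{0.9})\le Q^{-8}$. Proposition 1 with parameters $(Q,k',\lfloor q/2\rfloor)$ then supplies the matrix $\mathbf A_0$ of Proposition 2, with $\gamma=2/q$ and
$$m_0=O\big(k\log k/\log\min\{k,q\}\big).$$
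For bounded $k'$, the $Q\times Q$ identity has the same properties.

Proposition 2 and Lemma 2 now give failure probability at most $12/n^2\le1/n$, with $O(k\log n/\log\min\{k,q\})$ rows. Since $k^2\le n$, this is $O(m^*(n,k,q))$. ∎

**Proof of Theorem 1:** Apply Theorem 2 with $q=\max\{k,288\}$, for which $m^*(n,k,q)=k\log n/\log k$. If $\mathbf x$ is supported on $S$, then (1) forces $\hat{\mathbf x}=\mathbf x$. ∎

## 4. CONVERSE

Part (a) of Theorem 3 is the counting argument from coin weighing [15]. Parts (b) and (c) adapt the volume argument of [13]. We use the fact that a uniform $t$-subset of $[n]$ meets a fixed $t$-set in more than $t/2$ points with probability at most

$$2^t(t/n)^{t/2}=(4t/n)^{t/2}, \tag{12}$$

by a union bound over subsets of the fixed set. Let $\mathcal K$ be the image under $\mathbf A$ of the unit $\ell_1$ ball. It is a symmetric convex body in the range of $\mathbf A$, which has dimension at most $m$.

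**Proof of Theorem 3:** In (a) and (b), call $S$ successful if the stated guarantee holds for it. The matrix is injective on the vectors supported on a successful set, so $m\ge k$ in both parts.

(a) For successful $S$, the vectors $\mathbf A\mathbf 1_S\in\{0,\dots,k\}^m$ are distinct. Hence $(k+1)^m\ge\frac12\binom nk\ge\frac12(n/k)^k$. Together with $m\ge k$, this gives
$$m=\Omega\big(k+k\log(n/k)/\log k\big)=\Omega(k\log n/\log k).$$

(b) By (12), greedy selection gives a family $\mathcal F$ of at least $\frac12(n/(4k))^{k/2}$ successful sets whose indicators are at pairwise $\ell_1$ distance at least $k$. Put $\varrho=k/(4q)$.

For $S\in\mathcal F$, the decoder maps every point of $\mathbf A\mathbf 1_S+\varrho\mathcal K$ to within $(q+1)\varrho<k/2$ of $\mathbf 1_S$. These translates are therefore disjoint. They all lie in $(k+\varrho)\mathcal K$, so comparing volumes gives $|\mathcal F|\le(4q+1)^m$. Thus

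$$\tfrac k2\log(n/k)\le m\log(4q+1)+k+1\le m\big(\log(4q+1)+2\big).$$

With $m\ge k$, this proves the first claim. Combining it with (a) proves the second.

(c) Let $T,T'$ be independent uniform $t$-sets, and put $\mathbf x=\mathbf 1_T-\mathbf 1_{T'}$. By the standard volume bound, $t\mathcal K$ can be covered by $9^m$ translates of $(t/4)\mathcal K$. By Cauchy–Schwarz, $\mathbf A\mathbf 1_T$ and $\mathbf A\mathbf 1_{T'}$ lie in a common translate with probability at least $9^{-m}$. In that case some vector of $\ell_1$ norm at most $t/2$ has the same measurements as $\mathbf x$.

By (12), $\|\mathbf x\|_1\ge t$ except with probability at most $(4t/n)^{t/2}$. When both events occur, basis pursuit fails on $\mathbf x$. Extending $T\cup T'$ at random to size $k$ gives a uniform $k$-set containing the support of $\mathbf x$, which proves the claim. ∎
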